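# Meta-Clustering without Labels for Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Kalai showed that a repository of labeled clustering problems can be used to evaluate clustering algorithms and to learn the best one in a class. We prove that the labels are unnecessary when the datasets are Dirichlet process mixtures on a common space with known concentration $\theta$. The law of the components is unknown and unrestricted: we assume no separation, smoothness, parametric form or bound on dimension. If two such models have unlabeled laws at total variation distance $d$, then the expected Rand loss of every clustering algorithm differs between them by at most $7d$. For $\theta\ge1$, the Rand losses of all algorithms in a finite class $\mathcal C$ can be estimated within $\epsilon$ from $\tilde O((n+\log|\mathcal C|)/\epsilon^2)$ unlabeled datasets of $n$ points, in time exponential in $n$. For each fixed $\theta>0$, we also obtain polynomial time for the Rand loss and polynomial sample size for every bounded loss. Independence of the clusters alone is not enough. With exactly two independent clusters of equal weight, $\exp(\Omega(n/\log n))$ unlabeled datasets can be needed where a constant number of labeled ones suffice.

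## 1. Introduction

A clustering algorithm is hard to grade, because the data come without the answer. Take a sample on the line with three bumps. It may contain three clusters, or two clusters of which one is bimodal, and the sample cannot settle the matter. Garg & Kalai (2017) proposed to consult a repository of earlier problems with ground-truth labels. But suppose the repository has no labels. If the first two bumps always turn up together, while the third comes and goes on its own, we would still conclude that the first two have a single source. This paper asks how far such reasoning goes when clusters have arbitrary shapes, overlap, and never repeat.

In the framework of Garg and Kalai, problems are drawn from a *meta-distribution*, and an algorithm is judged by its expected disagreement with the ground truth. They show that $O(\log|\mathcal C|/\epsilon^2)$ labeled problems suffice to find a nearly best algorithm in a finite class $\mathcal C$. We keep this objective and remove the labels. Some assumption must then connect the truth to the data. Ours is the Dirichlet process mixture (Ferguson, 1973; Antoniak, 1974). The partition follows a Chinese restaurant process with known parameter $\theta$, and each cluster independently receives a distribution from an unknown law $\Lambda$. We assume nothing about $\Lambda$.

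Work on data-driven algorithm selection (Gupta & Roughgarden, 2017; Balcan *et al.*, 2017) needs a performance measure that can be evaluated on the training instances. Amortized clustering networks are trained on synthetic labeled problems (Pakman *et al.*, 2020; Zhao *et al.*, 2026), which raises the question of when synthetic labels can be trusted. The risk of a classifier can be estimated without labels under conditional independence of several views (Steinhardt & Liang, 2016). Finite nonparametric mixtures can be recovered under separation conditions (Aragam *et al.*, 2020), or from groups of points known to share a component (Vandermeulen & Scott, 2019; Ritchie *et al.*, 2020). The closest statistical setting is that of Nguyen (2016), who estimates an atomic Dirichlet base measure from many groups of data, with a known kernel on a bounded Euclidean parameter set.

Exact identifiability in models like ours is classical. One takes the logarithm of a generating function, as for infinitely divisible point processes (Matthes *et al.*, 1978) and in decompounding (Buchmann & Grübel, 2003). Learning requires quantitative bounds that hold uniformly over $\Lambda$, even though the distribution of the data cannot itself be learned. We obtain them by pasting pieces of one dataset into another. Pasting and remixing are established heuristics in segmentation and source separation (Remez *et al.*, 2018; Hoshen, 2019; Wisdom *et al.*, 2020). To our knowledge, they had not been shown to measure the ground-truth loss of arbitrary algorithms.

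We make three contributions. First, in this model the Rand loss of every algorithm is a 7-Lipschitz function of the unlabeled distribution (Theorem 1). The constant does not depend on the dataset size, the dimension or $\theta$. So any such model that fits the unlabeled data produces synthetic labels that are nearly as good as real ones. If a finite family $\mathcal H$ contains one that fits, then $O(\log|\mathcal H|/\epsilon^2)$ unlabeled datasets suffice to come within $\epsilon$ of the best of *all* clustering algorithms (Theorem 2).

Second, we dispense with the family $\mathcal H$. Our main result, Theorem 3, estimates the Rand losses of arbitrary black-box algorithms for every $\Lambda$. For $\theta\ge1$, its sample size exceeds the labeled bound by an additive $\tilde O(n/\epsilon^2)$. A variant runs in polynomial time for each fixed $\theta$. For fixed $\theta$, polynomially many datasets also suffice for any bounded loss (Theorem 4). If instead the number of clusters is Poisson, the learner needs only upper bounds on its mean and on the cluster size (Theorem 5).

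Third, we show that the law of the partition matters. When every dataset has exactly two independent clusters of equal weight, replacing labels can cost a nearly exponential number of datasets (Theorem 6).

## 2. Preliminaries

Points lie in a standard Borel space $\Omega$. A problem is a dataset $X=(x_1,\dots,x_n)\in\Omega^n$, $n\ge2$, together with a ground-truth partition $Y$ of $\{1,\dots,n\}$. The partition with one block is allowed. A clustering algorithm $c$ is a measurable, possibly randomized, map from datasets to partitions. For a meta-distribution $\mu$ over problems, $\ell_\mu(c)=\mathrm E\,\ell(Y,c(X))$. Except in Section 4.2, $\ell$ is the *Rand loss*, the fraction of pairs on which two partitions disagree.

All our meta-distributions are invariant under reordering the points. We may therefore assume that every algorithm begins by shuffling its input, and regard that input as a multiset. We write $+$ for multiset union and $s[i]$ for the first $i$ entries of a tuple $s$. Throughout, $\epsilon,\delta\in(0,1/2)$ and $d_{TV}$ is total variation distance. The notation $\tilde O$ hides a factor logarithmic in the displayed bound and in $1/\delta$.

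For two members $x,y$ of a dataset $Z$, let $\sigma_c(Z;x,y)$ be $+1$ if a run of $c$ on $Z$ puts them together, and $-1$ otherwise. Let $B_c$ be the expected fraction of pairs that $c$ separates. Writing $1\not\sim2$ when $Y$ separates the first two points, we have

$$\ell_\mu(c)=B_c+\mathrm E\big[\sigma_c(X;x_1,x_2)\,\mathbf 1(1\not\sim2)\big].\tag{1}$$

The first term needs no labels. Our task is to estimate the second.

**Definition 1** (Dirichlet process mixture). *Fix $\theta>0$. A cluster law $\Lambda$ is a probability distribution over probability distributions on $\Omega$. Under $\mu_\Lambda$, the partition $Y$ has probability proportional to $\prod_{b\in Y}\theta\,(|b|-1)!$. Each block independently draws $G\sim\Lambda$, and its points are i.i.d. from $G$. We write $P_\Lambda$ for the law of $X$ alone and $\ell_\Lambda$ for $\ell_{\mu_\Lambda}$.*

The learner knows $\theta$, or equivalently the probability $1/(1+\theta)$ that a pair belongs together. This is necessary: if $\Lambda$ is a point mass, then $P_\Lambda$ does not depend on $\theta$, while the losses do.

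The partition law is the Chinese restaurant process, $\mathrm{CRP}(\theta)$. Put $h_j=\theta(\theta+1)\cdots(\theta+j-1)/j!$, so that $\sum_{j\ge0}h_jz^j=(1-z)^{-\theta}$. Let $m$ be the law of $n$ i.i.d. points from a single $G\sim\Lambda$. We use three standard facts (Pitman, 2006).

**(F1)** The first $j$ points are a $j$-point sample from the same model.

**(F2)** In a $j$-point sample, the cluster of the first point has size $i$ with probability $p_j(i)=\theta h_{j-i}/(jh_j)$. Given its set of indices, its points are distributed as $S[i]$ with $S\sim m$, and the other points form an independent $(j-i)$-point sample from the model.

**(F3)** A dataset is *pure*, meaning that $Y$ has one block, with probability $\kappa=\prod_{i=1}^{n-1}\frac{i}{i+\theta}\ge(en)^{-\theta}$. Given purity, $X\sim m$.

## 3. Unlabeled data determine the loss

### 3.1. Pasting clusters

By (F2), a true cluster pasted into an unlabeled sample looks like another unlabeled sample. So if two pieces are pasted into a sample and one of them is a true cluster, that piece can be absorbed into the sample. The following definition records what we need from this observation.

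**Definition 2** (Pasting scheme). *A scheme with bound $M\ge1$ consists of a space of pieces and, for each algorithm $c$, statistics $l_c(s;X)$ and $q_c(s,s';X)$ with values in $[-M,M]$. They are computed from pieces $s,s'$, an unlabeled dataset $X$, and runs of $c$. Let $L_c(s)$ and $Q_c(s,s')$ be their means under $\mu$, extended by averaging to distributions over pieces. We require $Q_c$ to be symmetric. We say that $\mu$ fits the scheme with piece law $a^*$ if, for all $c$ and $s$,*

$$L_c(s)=Q_c(s,a^*),\qquad \ell_\mu(c)=B_c+L_c(a^*).\tag{2}$$

*It fits with slack $\eta$ if both equations hold up to $\pm\eta$.*

**Lemma 1.** *There are two schemes, depending only on $n$ and $\theta$, that every $\mu_\Lambda$ fits.*

*(a) In the first, pieces are $n$-tuples, $a^*=m$, and $M=1$.*

*(b) In the second, pieces are nonempty tuples of length at most $n$, and $a^*$ is the law of the true cluster of $x_1$. If $\theta\ge1$, we may take $M=2$.*

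*Proof.* For nonempty tuples $u,v$ of lengths $i,i'$, define

$$V(u)=\mathrm E\,\sigma_c(u+X[n-i];u_1,x_1)\qquad(i<n),$$

$$V(u,v)=\mathrm E\,\sigma_c(u+v+X[n-i-i'];u_1,v_1)\qquad(i+i'\le n).$$

The second function is symmetric. Applying (F1) and (F2) to $X[n-i]$ gives

$$V(u)=\sum_{i'=1}^{n-i}p_{n-i}(i')\;\mathrm E_{S\sim m}V(u,S[i']).\tag{3}$$

Let $\pi(i)=p_n(i)\frac{n-i}{n-1}$ be the probability that the cluster of $x_1$ has size $i$ and misses $x_2$. By (1) and (F2),

$$\ell_\Lambda(c)-B_c=\sum_{i<n}\pi(i)\;\mathrm E_{S\sim m}V(S[i]).\tag{4}$$

For $i+i'\le n$, the weight

$$\pi(i,i'):=\pi(i)\,p_{n-i}(i')=\frac{\theta^2h_{n-i-i'}}{n(n-1)h_n}$$

is symmetric in $i,i'$. Terms outside the stated ranges are taken to be zero.

For (a), set

$$L_c(s)=\sum_i\pi(i)V(s[i]),\qquad Q_c(s,s')=\sum_{i,i'}\pi(i,i')V(s[i],s'[i']).$$

For (b), with $i=|s|$ and $i'=|s'|$, set

$$L_c(s)=\frac{\pi(i)}{p_n(i)}V(s),\qquad Q_c(s,s')=\frac{\pi(i,i')}{p_n(i)p_n(i')}V(s,s').$$

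In (b), $a^*$ is the law of $S[I]$ for independent $S\sim m$ and $I\sim p_n$. In both cases the statistics are these expressions with the expectation in $V$ removed, and (2) follows from (3) and (4).

In (a), each set of weights sums to $\theta/(1+\theta)\le1$. In (b), the weight in $L_c$ is at most 1, and the weight in $Q_c$ is

$$\frac n{n-1}\cdot\frac{h_nh_{n-i-i'}}{h_{n-i}h_{n-i'}}.$$

For $\theta\ge1$, the ratios $h_j/h_{j-1}=1+(\theta-1)/j$ are nonincreasing, so the second factor is at most 1. □

The equations $L_c(s)=Q_c(s,a)$ need not determine $a$. They do determine $L_c(a)$, since any two solutions satisfy $L_c(a)=Q_c(a,a')=L_c(a')$. A similar duality identifies functionals in instrumental variable problems (Severini & Tripathi, 2012). Here it gives stability with a universal constant.

**Theorem 1.** *For every $n$ and $\theta$, all cluster laws $\Lambda,\Lambda'$, and every clustering algorithm $c$,*

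$$|\ell_\Lambda(c)-\ell_{\Lambda'}(c)|\le7\,d_{TV}(P_\Lambda,P_{\Lambda'}).$$

*More generally, the inequality holds with constant $1+6M$ for any two meta-distributions that fit the same scheme with bound $M$.*

*Proof.* Let $d$ be the distance between the unlabeled laws and let $a,a'$ be the piece laws. Use primes for means under the second meta-distribution. The statistics use only unlabeled data, so $|L_c-L'_c|$ and $|Q_c-Q'_c|$ are at most $2Md$ everywhere, and $|B_c-B'_c|\le d$. By (2) and symmetry,

$$L_c(a)\approx L'_c(a)=Q'_c(a,a')\approx Q_c(a,a')=L_c(a')\approx L'_c(a'),$$

where each $\approx$ costs at most $2Md$. This proves the general claim, and Lemma 1(a) gives $M=1$. □

### 3.2. Training on synthetic labels

Theorem 1 holds for all algorithms at once, including those chosen after a model has been fitted. We can therefore fit a model to the unlabeled repository and optimize against that model's own labels.

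**Theorem 2.** *Fix $\theta$ and a finite set $\mathcal H$ of cluster laws. There is a learner that, for every $\Lambda$, takes $T$ unlabeled datasets from $P_\Lambda$ and returns an algorithm $\hat c$ such that, with probability at least $1-\delta$,*

$$\ell_\Lambda(\hat c)\le\inf_c\ell_\Lambda(c)+42\min_{\Lambda'\in\mathcal H}d_{TV}(P_\Lambda,P_{\Lambda'})+O\!\left(\sqrt{\frac{\log(|\mathcal H|/\delta)}{T}}\right).$$

*The infimum is over all clustering algorithms, and the implied constant is absolute.*

*Proof.* With probability at least $1-\delta$, the minimum distance estimate (Devroye & Lugosi, 2001, Chapter 6) returns $\hat\Lambda\in\mathcal H$ with

$$d_{TV}(P_\Lambda,P_{\hat\Lambda})\le3\min_{\Lambda'\in\mathcal H}d_{TV}(P_\Lambda,P_{\Lambda'})+O\big(\sqrt{\log(|\mathcal H|/\delta)/T}\big).$$

Let $\hat c$ output a partition of least posterior expected loss under $\mu_{\hat\Lambda}$. Then $\ell_{\hat\Lambda}(\hat c)\le\ell_{\hat\Lambda}(c)$ for every $c$. Apply Theorem 1 to both $\hat c$ and $c$. □

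The approximation term involves only the unlabeled laws. The estimation term has the same order as the labeled bound for choosing among the $|\mathcal H|$ optimal rules.

## 4. Selecting the clustering algorithm without labels

### 4.1. The Rand loss

Without a family $\mathcal H$, we cannot hope to learn $P_\Lambda$ in total variation. Even the law of one point is an arbitrary distribution on $\Omega$. But the repository contains true clusters, although we do not know where. We list candidate pieces and weight them so that they satisfy the first equation in (2).

**Theorem 3.** *Let $\mathcal C$ be a finite class of clustering algorithms, and let $\theta$ be known. For every cluster law $\Lambda$, the following numbers $T$ of unlabeled datasets suffice to compute, with probability at least $1-\delta$, estimates satisfying $|\hat\ell(c)-\ell_\Lambda(c)|\le\epsilon$ for all $c\in\mathcal C$. The algorithm with the least estimate is then within $2\epsilon$ of the best in $\mathcal C$.*

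*(a) For $\theta\ge1$,*

$$T=O\!\left(\frac{n+\log(|\mathcal C|/\epsilon\delta)}{\epsilon^2}\right),$$

*with an absolute constant and running time exponential in $n$. If the problems instead come from an exchangeable $\mu$ with $d_{TV}(\mu,\mu_\Lambda)\le\gamma$, the estimates are within $\epsilon+O(\gamma)$ of $\ell_\mu(c)$.*

*(b) For every $\theta>0$,*

$$T=\tilde O\!\left(\frac{(en)^\theta\log(|\mathcal C|/\delta)}{\epsilon^2}\right),$$

*with running time and number of calls to the algorithms polynomial in $n$, $T$ and $|\mathcal C|$.*

Both parts use the same estimator. Say that a random list of pieces *hides $t$ draws* if there are i.i.d. $S_1,\dots,S_t\sim a^*$ that, except with probability $\delta$, all occur in the list. The learner is not told which entries they are.

**The estimator.** Take two lists $U,U'$ of at most $N$ pieces, each hiding $t$ draws, and $t$ further unlabeled datasets. These three inputs, with their hidden draws, are independent. Average the statistics over the further datasets to obtain $\hat B_c,\hat L_c,\hat Q_c$. For each $c$, solve the linear program

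$$\hat a\in\arg\min_a\ \max_{s'\in U'}\big|\hat Q_c(a,s')-\hat L_c(s')\big|$$

over probability distributions $a$ on $U$. Output $\hat\ell(c)=\hat B_c+\hat L_c(\hat a)$.

**Lemma 2.** *Suppose $\mu$ fits a scheme with bound $M$ and slack $\eta$. With probability at least $1-3\delta$, all $c\in\mathcal C$ satisfy*

$$|\hat\ell(c)-\ell_\mu(c)|\le3\eta+9\tau,\qquad\text{where }\ \tau=M\sqrt{\frac2t\log\frac{14N^2|\mathcal C|}{\delta}}.$$

*Proof.* Let $a^\circ$ and $b^\circ$ be the empirical distributions of the draws hidden in $U$ and $U'$. Except with probability $2\delta$, they are supported on these lists. Consider the following bounds, for each $c$.

1. The estimates $\hat B_c$, $\hat L_c$ on $U\cup U'$, and $\hat Q_c$ on $U\times U'$ are within $\tau$ of their means.
2. $|Q_c(a^\circ,s')-Q_c(a^*,s')|\le\tau$ for all $s'\in U'$.
3. $|Q_c(s,b^\circ)-Q_c(s,a^*)|\le\tau$ for all $s\in U$.
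4. $|L_c(b^\circ)-L_c(a^*)|\le\tau$.

Each concerns an average of $t$ independent variables in $[-M,M]$. To see this, condition on both lists in item 1, on $U'$ in item 2, and on $U$ in item 3. There are at most $|\mathcal C|(N^2+4N+2)\le7N^2|\mathcal C|$ bounds. By Hoeffding's inequality, they all hold except with probability $\delta$.

By (2) and the symmetry of $Q_c$, it follows that

$$|\hat Q_c(a^\circ,s')-\hat L_c(s')|\le3\tau+\eta\qquad(s'\in U'),\tag{5}$$

$$|\hat Q_c(s,b^\circ)-\hat L_c(s)|\le3\tau+\eta\qquad(s\in U).\tag{6}$$

Since $\hat a$ is optimal, (5) also holds with $\hat a$ in place of $a^\circ$. Average that inequality over $s'\sim b^\circ$, and average (6) over $s\sim\hat a$. This shows that $\hat L_c(b^\circ)$ and $\hat L_c(\hat a)$ are both within $3\tau+\eta$ of $\hat Q_c(\hat a,b^\circ)$. Also $|\hat L_c(b^\circ)-L_c(a^*)|\le2\tau$. Hence $|\hat L_c(\hat a)-L_c(a^*)|\le8\tau+2\eta$. The error in $\hat B_c$ and the slack in (2) add at most $\tau+\eta$. □

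The solution $\hat a$ need not put any weight on true clusters. It gives the right answer because true clusters occur among its constraints.

*Proof of Theorem 3.* For (a), use Lemma 1(b). Form each list from $t$ datasets by taking every subsequence that contains the first point. Then $N=t2^{n-1}$, and the true clusters of the first points are the hidden draws. We use $T=3t$ datasets, and Lemma 2, with $\delta$ rescaled, gives the bound.

Under a nearby $\mu$, let $a^*$ be the law under $\mu$ of the cluster of $x_1$. This law and the law of $X$ each move by at most $\gamma$ in total variation. Every term of (2) therefore moves by $O(\gamma)$, so $\mu$ fits with slack $O(\gamma)$.

For (b), use Lemma 1(a), and let each list consist of $N=\lceil2t/\kappa\rceil$ whole datasets. For the analysis, extend each list to an infinite i.i.d. sequence. By (F3), its first $t$ pure datasets are i.i.d. from $m$. By a Chernoff bound, they occur among the first $N$ except with probability $e^{-t/4}$. So it suffices to take $t=O(\epsilon^{-2}\log(|\mathcal C|/\kappa\epsilon\delta))$ and $T=2N+t$. Each algorithm is run $O(n^2N^2t)$ times, and each linear program has $O(N)$ variables and constraints. □

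### 4.2. Other losses

The Adjusted Rand Index, the misclassification rate and the error in the number of clusters are not averages over pairs. We handle all of them, after rescaling to $[0,1]$, by building a generator of labeled problems from the unlabeled repository.

For a distribution $a$ on $\Omega^n$, generate a labeled problem as follows. Draw $Y\sim\mathrm{CRP}(\theta)$, and fill each block $b$ with $s[|b|]$ for an independent $s\sim a$. Let $F_c(a)$ be the expected loss of $c$ on this problem. Then $F_c(m)=\ell_\Lambda(c)$.

**Theorem 4.** *Let $\theta>0$ be known, let $\mathcal C$ be finite, and let $\ell$ be any $[0,1]$-valued loss that is invariant under reordering the points. For every $\Lambda$, from*

$$T=\tilde O\!\left(\frac{(en)^{5\theta}\,n^2\,(n+\log(|\mathcal C|/\delta))}{\epsilon^2}\right)$$

*unlabeled datasets one can find a distribution $\hat a$ on these datasets such that, with probability at least $1-\delta$, $|F_c(\hat a)-\ell_\Lambda(c)|\le\epsilon$ for all $c\in\mathcal C$.*

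This is a bound on sample size only. The proof needs an inversion formula. A *test* is a function $\phi$ from multisets of some size $j\le n$ to $[0,1]$. Write $a(\phi)=\mathrm E_{s\sim a}\phi(s[j])$. For $1\le i\le j$ and $s,W\in\Omega^n$, define

$$R_{\phi,i}(s,W)=\mathrm E_X\Big[\sum_{k=1}^ip_i(k)\,\phi\big(s[k]+X[i-k]+W[j-i]\big)-\phi\big(X[i]+W[j-i]\big)\Big].$$

The expression in brackets lies in $[-1,1]$ and needs no labels. We extend $R_{\phi,i}$ to distributions over $s$ by averaging. By (F2), $R_{\phi,i}(m,W)=0$ for every $W$.

**Lemma 3.** *Draw a dataset $W$ and its ground truth from $\mu_\Lambda$. Let $\xi_r$ be $+1$ or $-1$ according as its first $r$ points meet an even or odd number of true clusters. Then for every $a$ and every test $\phi$ of size $j$,*

$$a(\phi)-m(\phi)=\sum_{i=1}^j\frac{ih_ih_{j-i}}{\theta}\;\mathrm E\big[\xi_{j-i}\,R_{\phi,i}(a,W)\big].$$

*The coefficients sum to at most $\Gamma=(en)^{2\theta}$.*

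*Proof.* Finite signed measures on multisets form a commutative algebra under convolution. Let $P_r,m_r,a_r$ be the laws of the multiset of the first $r$ points under $P_\Lambda,m,a$. We work with power series over this algebra, modulo $z^{n+1}$.

On $r$ points, the probability of having $k_i$ blocks of size $i$ for each $i$ is $h_r^{-1}\prod_i(\theta/i)^{k_i}/k_i!$. Therefore

$$J:=\sum_{r\ge0}h_rP_rz^r=\exp\Big(\theta\sum_{i\ge1}m_iz^i/i\Big).$$

Replacing each $m_i$ by $-m_i$ gives $J^{-1}=\sum_rh_rK_rz^r$, where $K_r$ is the signed measure $\psi\mapsto\mathrm E[\xi_r\psi(W[r])]$.

Let $\Delta=\theta\sum_{i\ge1}(a_i-m_i)z^i$. By (F2), the coefficient of $z^i$ in $\Delta J$ is

$$\theta\sum_{k=1}^ih_{i-k}(a_k-m_k)P_{i-k}=ih_i\Big(\sum_{k=1}^ip_i(k)\,a_kP_{i-k}-P_i\Big).$$

Now take the coefficient of $z^j$ in $\Delta=(\Delta J)J^{-1}$ and integrate $\phi$. This is the claimed identity.

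Since $\sum_iih_iz^i=\theta z(1-z)^{-\theta-1}$, the coefficients sum to the coefficient of $z^{j-1}$ in $(1-z)^{-2\theta-1}$. That is $\prod_{k=1}^{j-1}(1+2\theta/k)\le\Gamma$. □

*Proof of Theorem 4.* Let $t\ge n$. Split the repository into a list $U$ of $N=\lceil2t/\kappa\rceil$ datasets, datasets $W_1,\dots,W_t$, and $t$ further datasets. Define $\hat R$ by replacing $\mathrm E_X$ with the average over the last group.

Let $f_c(u_1,\dots,u_k)$ be the expected loss of $c$ on the problem whose true clusters are $u_1,\dots,u_k$. Let $\Phi$ consist of the tests

$$\phi(\cdot)=f_c(\,\cdot\,,s_2[n_2],\dots,s_k[n_k]),$$

where $c\in\mathcal C$, $s_2,\dots,s_k\in U$, and $j,n_2,\dots,n_k$ are positive integers with sum $n$. We index tests by $c$, these sizes, and positions in $U$, so $|\Phi|\le|\mathcal C|(2N)^n$. Choose $\hat a$ on $U$ to minimize

$$D(a)=\max_{\phi\in\Phi,\;i}\ \frac1t\sum_{v=1}^t\big|\hat R_{\phi,i}(a,W_v)\big|.$$

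Except with probability $e^{-t/4}$, the list $U$ contains $t$ pure datasets. Condition on which datasets are pure, and let $m^\circ$ be uniform on the first $t$ of them. Put $\tau=C\sqrt{(n\log 2N+\log(|\mathcal C|/\delta))/t}$ for a large absolute constant $C$, so that $n/t\le\tau$. With probability at least $1-\delta/2$, the following hold for all $c,\phi,i,v$ and $s\in U$.

1. $|\hat R_{\phi,i}(s,W_v)-R_{\phi,i}(s,W_v)|\le\tau$.
2. The average of $\xi_{j-i}R_{\phi,i}(s,W)$ over $W_1,\dots,W_t$, with their unobserved signs, is within $\tau$ of its expectation.
3. $|R_{\phi,i}(m^\circ,W_v)|\le2\tau$.
4. $|F_c(m^\circ)-F_c(m)|\le2n\tau$.

Items 1 and 2 follow from Hoeffding's inequality and a union bound.

For item 3, condition also on $W_v$ and on the fewer than $n$ members of $U$ that define $\phi$. Those members contribute at most $n/t$. The remaining pure datasets contribute independent terms of mean zero, to which Hoeffding's inequality applies.

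For item 4, the generator uses some member of the list twice with probability at most $n^2/t$, so $|\mathrm EF_c(m^\circ)-F_c(m)|\le n^2/t$. Changing one pure dataset changes $F_c(m^\circ)$ by at most $n/t$, and McDiarmid's inequality applies.

Items 1 and 3 give $D(\hat a)\le D(m^\circ)\le3\tau$. Items 1 and 2 extend by linearity to every $a$ on $U$, so Lemma 3 gives

$$|a(\phi)-m(\phi)|\le\Gamma\,(D(a)+2\tau).$$

Hence $|\hat a(\phi)-m^\circ(\phi)|\le10\Gamma\tau$ for all $\phi\in\Phi$.

In the generator, replace $m^\circ$ by $\hat a$ one block at a time. Given the partition and the contents of the other blocks, the loss is a test in $\Phi$. There are at most $n$ blocks, so with item 4,

$$|F_c(\hat a)-F_c(m)|\le12n\Gamma\tau.$$

Take $t=\tilde O(n^2\Gamma^2(n+\log(|\mathcal C|/\delta))/\epsilon^2)$ and $T=N+2t$, and use (F3). □

### 4.3. Other partition laws

We return to the Rand loss.

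**Pitman–Yor partitions.** Let $Y$ follow the Pitman–Yor law with known parameters $0<\alpha<1$ and $\theta>0$. Merge its blocks according to an independent $\mathrm{CRP}(\theta/\alpha)$ to obtain $Y'$. By Pitman (1999, Theorem 12), $Y'\sim\mathrm{CRP}(\theta)$, and given $Y'$, the partition $Y$ splits its blocks by independent Pitman–Yor$(\alpha,0)$ partitions. Thus $(X,Y')$ follows Definition 1 for some cluster law.

Given $(X,Y)$, two different blocks remain apart in $Y'$ with probability $\theta/(\theta+\alpha)$. So the second term of (1) for $Y$ is $1+\alpha/\theta$ times the one for $Y'$. Theorems 1–3, with $\gamma=0$, therefore extend to this model, with errors multiplied by $1+\alpha/\theta$.

**A Poisson number of clusters.** Now let $X=S_1+\dots+S_K$, where $K\sim\mathrm{Poisson}(\lambda)$ and the true clusters $S_i$ are i.i.d. from an arbitrary law $\nu$ on nonempty multisets of at most $n$ points. Points within a cluster may have any dependence. The loss is zero if $X$ has fewer than two points.

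**Theorem 5.** *In the Poisson model, suppose the learner knows only $n$ and a number $\rho\ge1+\lambda$. Then $\tilde O(\rho^4(n+\log|\mathcal C|)/\epsilon^2)$ unlabeled datasets suffice to estimate the Rand losses of all algorithms in a finite class $\mathcal C$ within $\epsilon$, with probability at least $1-\delta$.*

*Proof.* For multisets $u,v,w$ of total size $k$, let

$$g_c(u,v;w)=\frac1{k(k-1)}\sum_{x\in u,\,y\in v}\sigma_c(u+v+w;x,y),$$

with value zero if $u$ or $v$ is empty. Set

$$l_c(s;X)=\rho\,g_c(s,X;\emptyset),\qquad q_c(s,s';X)=\rho^2g_c(s,s';X).$$

Let $a^*$ draw from $\nu$ with probability $\lambda/\rho$, and give the empty piece otherwise.

The identity $k\Pr[K=k]=\lambda\Pr[K=k-1]$ gives Mecke's formula

$$\mathrm E\sum_{i\le K}F(S_i,X-S_i)=\lambda\,\mathrm E\,F(S,X)$$

for bounded $F$, where $S\sim\nu$ is independent of $X$. Consequently,

$$L_c(s)=\rho\,\mathrm E\sum_ig_c(s,S_i;X-S_i)=\rho\lambda\,\mathrm E\,g_c(s,S;X)=Q_c(s,a^*),$$

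$$\ell_\mu(c)-B_c=\mathrm E\sum_ig_c(S_i,X-S_i;\emptyset)=\lambda\,\mathrm E\,g_c(S,X;\emptyset)=L_c(a^*).$$

So the model fits a scheme with bound $\rho^2$.

We have $\Pr[K\ge1]=1-e^{-\lambda}\ge\lambda/\rho$. Each dataset therefore hides one draw from $a^*$: keep $S_1$ with a suitable probability, and otherwise take the empty piece. Form each list from $t$ datasets by taking all their submultisets of size at most $n$. By Markov's inequality, the list has at most $N=(1+t\rho n/\delta)^n$ distinct entries except with probability $\delta$; truncate it if it has more. Now apply Lemma 2. □

## 5. Labels can be necessary with exactly two clusters

In the *two-cluster model* with cluster law $\Lambda$, we draw $G_1,G_2$ independently from $\Lambda$. Each of the $n$ points picks one of them by a fair coin, and these choices are the ground truth. Pasting a true cluster into such a dataset creates a third cluster, so our argument breaks down. The next theorem shows that the conclusions of Theorems 1–4 fail as well.

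**Theorem 6.** *For all large $n$, there are cluster laws $\Lambda_0,\Lambda_1$ on a set of $O(n)$ points for which the two-cluster model has the following properties.*

*(a) The unlabeled laws are within $\exp(-\Omega(n/\log n))$ in total variation. Yet there are polynomial-time algorithms $c_0,c_1$ such that, under $\Lambda_b$, the Rand loss of $c_{1-b}$ exceeds that of $c_b$ by at least $1/10$.*

*(b) From $O(\log(1/\delta))$ labeled datasets one can identify $b$, and hence an optimal algorithm, with probability at least $1-\delta$.*

*(c) A learner whose expected excess Rand loss is below $1/25$ under both laws needs $\exp(\Omega(n/\log n))$ unlabeled datasets.*

The two clusters will jointly display a bit that says how to separate them. The bit has opposite meanings under the two laws, and the mixture reveals almost nothing about which meaning is in force. The idea of making a sum reveal only a chosen function of its summands comes from additive randomized encodings (Halevi *et al.*, 2023).

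*Proof.* **Construction.** Let $r=\lfloor\beta n/\log n\rfloor$ for a small constant $\beta>0$. A point is a triple consisting of a color in $\{0,\dots,4\}$, a position in $\{1,\dots,r\}$, and a sign.

A component has a type $A\in\{12,34,13,24\}$, which is a pair of colors, and vectors $v=(v_0,\dots,v_4)$. Here $v_0\in\{0,1\}^r$, $v_k\in\{0,1,2\}^r$ for $k\in A$, and the other two vectors are zero. The component gives probability $1/50$ to color 0 and $49/100$ to each color in $A$. Given color $k$, the position $p$ is uniform, and the sign is $+$ with probability $v_k(p)/2$. Define

$$\chi(v)=(-1)^{\sum_pv_0(p)\;+\;\#\{(k,p)\,:\,k\ge1,\ v_k(p)=2\}}.$$

Set $\omega_0(13)=\omega_1(12)=-1$, and $\omega_b(A)=1$ in all other cases. Under $\Lambda_b$, the type is uniform, and $v$ is uniform subject to $\chi(v)=\omega_b(A)$.

The equal mixture of components $(A,v)$ and $(A',v')$ is determined by their *summary*: the multiset of colors $A+A'$ and the sum $v+v'$. Let $E$ be the event that $A$ and $A'$ are disjoint. It has probability $1/4$. On $E$, the *split* is $12|34$ or $13|24$ with equal probability. Off $E$, at most three of the colors $1,\dots,4$ can appear.

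**What the mixture hides.** Represent measures on vectors by polynomials in variables $z_{k,p}$. Let $\|\cdot\|$ be the sum of the absolute coefficients, which is submultiplicative. Put

$$u_0=\prod_p\frac{1+z_{0,p}}2,\qquad w_0=\prod_p\frac{1-z_{0,p}}2,$$

$$u_k=\prod_p\frac{1+z_{k,p}+z_{k,p}^2}3,\qquad w_k=\prod_p\frac{1+z_{k,p}-z_{k,p}^2}3\qquad(k\ge1).$$

All have norm 1. Since $(1+z)(1-z)=1-z^2$ and $(1+z-z^2)^2=1+2z-z^2-2z^3+z^4$,

$$\|u_0w_0\|=2^{-r},\qquad\|w_k^2\|=(7/9)^r\quad(k\ge1).$$

For $A=\{i,j\}$, write $u_A=u_0u_iu_j$ and $w_A=w_0w_iw_j$. Given $A$, the law of $v$ is $u_A+\omega_b(A)w_A$. So given $A,A'$, the law of $v+v'$ is within $2\cdot2^{-r}$ in norm of

$$u_Au_{A'}+\omega_b(A)\,\omega_b(A')\,w_Aw_{A'}.\tag{7}$$

If the types share a color, the second term has norm at most $(7/9)^r$. On $E$, the polynomials $u_Au_{A'}$ and $w_Aw_{A'}$ do not depend on the split. The coefficient $\omega_b(A)\omega_b(A')$ changes sign when either the split or $b$ changes. Thus the second term of (7) cancels when we average over either one. This has two consequences.

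1. The laws of the summary under $\Lambda_0$ and $\Lambda_1$, and hence the laws of $X$, are within $3(7/9)^r$ in total variation.
2. If $b$ is uniformly random, the laws of $X$ given the two splits are within $2\cdot2^{-r}$ in total variation.

**What the mixture reveals.** The point $(k,p,+)$ has probability $\zeta_k\,(v_k(p)+v'_k(p))/(4r)$, where $\zeta_0=1/50$ and $\zeta_k=49/100$ otherwise. These probabilities are at most $1/r$, and their possible values are $\Omega(1/r)$ apart. By Bernstein's inequality, rounding the empirical frequencies recovers $v+v'$ except with probability $O(r)e^{-\Omega(n/r)}$. This is $o(1)$ when $\beta$ is small.

On $E$, all four nonzero colors appear with probability $1-o(1)$, and

$$\chi(v+v')=\chi(v)\chi(v')=\omega_b(A)\,\omega_b(A').$$

Given this bit, $b$ determines the split and the split determines $b$. The labels of a dataset showing all four colors reveal the split. A majority vote over such datasets proves (b).

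**The losses.** For any algorithm $c$, let $c^{(b)}$ act as $c$ unless all four nonzero colors appear. In that case it decodes the split assuming $\Lambda_b$ and outputs it, with color 0 as a third cluster. Under $\Lambda_b$ and given $E$, its loss is at most $0.04+o(1)$, because after correct decoding it errs only on pairs containing color 0.

Call a pair of points *critical* if its colors are $12$, $34$, $13$ or $24$. Given $E$, a pair is critical with probability $8(49/200)^2=0.4802$. Each critical pair belongs together under exactly one of the two splits. So under $\Lambda_b$ and given $E$, the algorithm $c^{(1-b)}$ has loss at least $0.4802-o(1)$. Let $c$ output singletons and set $c_b=c^{(b)}$. The two algorithms agree off $E$, so their losses differ by at least $(0.4802-0.04)/4-o(1)>1/10$. With consequence 1, this proves (a).

For (c), let $b$ be uniform and suppose the learner has $T\le e^{r/5}$ unlabeled datasets. Replace its repository by one drawn under $\Lambda_0$. By consequence 1, this changes its expected loss by at most $3T(7/9)^r=o(1)$. Its output $c$ is now independent of $b$.

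For any dataset and any output, each critical pair is an error under exactly one split. By consequence 2, the expected loss of $c$ given $E$ is therefore at least $0.2401-o(1)$. Off $E$, the algorithms $c$ and $c^{(b)}$ agree. The expected excess loss, averaged over $b$, is thus at least

$$\tfrac14(0.2401-0.04)-o(1)>1/25.\qquad\square$$

## 6. Conclusion

Garg and Kalai gave clustering an objective standard by placing each problem in a meta-distribution. For Dirichlet process mixtures with known concentration, that standard can be measured and optimized without seeing a label, whatever the law of the components. For the Rand loss, the same holds for Pitman–Yor and Poisson cluster models. With exactly two clusters of equal weight, it can take nearly exponentially many datasets.

Unlike the labeled guarantee, ours needs a common space and independent clusters. A hidden factor shared by all clusters of a dataset, such as its unit of measurement, is outside the model. Three questions remain open. Is the dependence on $n$ in Theorem 3(a) necessary? Can the running time be polynomial with an exponent independent of $\theta$? And which exchangeable partition laws admit a bound like Theorem 1?
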